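# Perfectly Metric-Fair Learning Under Causally Fair Metrics: Algorithms and Barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

Individual fairness asks that every pair of similar individuals be treated similarly. Rothblum and Yona showed that learning under this constraint is cryptographically hard for a specially constructed metric, and they left open whether restricting the metric makes it feasible. We answer this question for causally fair metrics, which apply a norm to the $m$ non-sensitive exogenous variables of an additive noise model with $n$ features. First, we turn the dual function of causally fair distributionally robust optimization (DRO) into a repair operator. This gives a perfectly fair learner of polynomial cost when $m=O(\log n)$, for arbitrary nonlinear structural equations and any number of sensitive attributes. We then prove that every norm requires $e^{\Omega(m)}$ examples or evaluations of the equations, so this range of $m$ is exact. Next, assuming one-way functions, we show that for the Euclidean norm the problem stays hard when the equations are given as programs, even if fairness is relaxed by any constant factor. Finally, we determine the smallest relaxation achievable at cost $q$. For the $\ell_p$ norm it has order $(1+m/\log q)^{\max\{1/2,1/p\}}$.

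## 1 Introduction

**Individual fairness** [3] compares people through a task-specific metric $d$. Let $F(v)\in[0,1]$ be the probability that a classifier accepts the individual $v\in\mathcal V$. We call $F$ **$K$-fair** if

$$|F(v)-F(v')|\le K\,d(v,v')\qquad\text{for all }v,v'\in\mathcal V. \tag{1}$$

The case $K=1$ is **perfect metric-fairness**. For every finite $K$, no pair is exempt, and individuals at distance zero are treated identically.

Condition (1) does not generalize from a sample. Rothblum and Yona [4] constructed a task that has a fair and accurate linear predictor, but on which no efficient perfectly fair learner does appreciably better than guessing. They therefore allowed a small fraction of pairs to be treated unfairly. Their result excludes learners that must handle every metric, and they proposed restricting the metric as a possible route to perfect fairness.

Their construction hides pairs of distinct individuals at distance zero. Such pairs are also the defining feature of the **causally fair metrics** of Ehyaei, Farnadi and Samadi [1, 2], which place each individual at distance zero from all of their counterfactual twins. The key idea of [1] is to pass to semi-latent coordinates, where twins form a fibre and the metric becomes a norm on the base. The dual of the DRO problem then splits into a supremum over twins and a penalized supremum over shifts.

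We use this idea to enforce (1). The dual function is itself perfectly fair, whatever model it is applied to. Because the change of coordinates is efficiently invertible, one twin can stand for its whole fibre, and the obstruction of [4] disappears. What remains is the supremum over shifts, whose cost we determine. Earlier work is compared with our results in Section 4.1, once they have been stated.

### 1.1 Our Contributions

We work with the linear predictors and absolute loss of [4], and we allow improper learners. The contributions are:

- Two repair operators in the semi-latent space, an exact envelope and a soft one that can be sampled (Prop. 1 and Prop. 2).
- A perfectly fair agnostic learner of cost $n\varepsilon^{-O(m)}$, and an $e^{\Omega(m)}$ lower bound for every norm (Thm. 1).
- Hardness from one-way functions for Euclidean causally fair metrics, for every constant $K$ and every constant advantage over guessing (Thm. 2).
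- The optimal trade-off between $K$ and cost for every $\ell_p$ norm with $p<\infty$, up to constants that depend only on $p$ (Thm. 3).

## 2 Preliminaries & Notations

**Data Model.** The feature space is $\mathcal V=\mathcal A\times\mathbb R^m\subseteq\mathbb R^n$, where $\mathcal A$ is the set of values of the $n-m$ sensitive attributes. The non-sensitive features follow an **additive noise model**

$$\mathbf V_i:=f_i(\mathbf V_{\mathrm{Pa}(i)})+\mathbf U_i$$

on a known acyclic graph. The structural equations $f_i$ are arbitrary Borel functions. Examples $(v,y)\in\mathcal V\times\{0,1\}$ are drawn from an arbitrary distribution $\mathbb P$ under which $\|v\|_2\le1$.

**Counterfactuals.** Let $\pi(v)\in\mathbb R^m$ be the vector of residuals $v_i-f_i(v_{\mathrm{Pa}(i)})$. For $a\in\mathcal A$ and $u\in\mathbb R^m$, let $\iota_a(u)\in\mathcal V$ be obtained by setting the sensitive attributes to $a$ and solving the equations with noise $u$. Then $\pi(\iota_a(u))=u$, and each of the two maps takes $m$ evaluations of structural equations. The **twins** of $v$ are the points $\iota_a(\pi(v))$. We fix a known $a_0\in\mathcal A$ and write $\iota=\iota_{a_0}$.

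**Causally Fair Metrics.** Following [1, Assumption 1], a norm $\|\cdot\|$ on $\mathbb R^m$ and a scale $\Lambda>0$ define

$$d(v,v')=\Lambda\,\|\pi(v)-\pi(v')\|.$$

In Section 3 and in all upper bounds we absorb $\Lambda$ into the norm.

**Metric-Fair Learning.** The error of $F$ is $\mathrm{err}(F)=\mathbb E_{\mathbb P}|F(v)-y|$, which is its probability of misclassification. The linear predictors are $h_\theta(v)=(1+\langle\theta,v\rangle)/2$ with $\|\theta\|_2\le1$. We write $\mathrm{opt}$ for the least error of a linear predictor that satisfies (1) on $\mathcal V$ with $K=1$.

**Definition 1 (Fair Learner).** Fix $n$, $m$ and the norm. An instance consists of $\mathcal A$, the graph, the equations, $\Lambda$ and $\mathbb P$. The learner is given $a_0$, the graph and $\Lambda$, and it returns a randomized classifier with acceptance probability $F$. For $K\ge1$, it is a **$(K,\varepsilon)$-learner** if on every instance, with probability at least $0.9$, $F$ is $K$-fair and $\mathrm{err}(F)\le\mathrm{opt}+\varepsilon$. It has **cost $q$** if it uses at most $q$ examples, at most $q$ evaluations of structural equations in training, and at most $q$ evaluations per prediction.

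Throughout, $c,C$ denote positive absolute constants, $C_p$ depends only on $p$, and $x_+=\max\{x,0\}$.

## 3 Fair Envelopes in the Semi-Latent Space

An example shows why a learned predictor has to be repaired.

**Example 1.** Let $\mathbf G$ be sensitive, and let education and income satisfy

$$\mathbf E:=\mathbf G+\mathbf U_E,\qquad \mathbf I:=2\mathbf G+w(\mathbf E-\mathbf G)+\mathbf U_I.$$

Use the $\ell_1$ norm. For $\theta=(-2,0,1)/\sqrt5$ we have $h_\theta=\frac12+(w(u_E)+u_I)/(2\sqrt5)$. This predictor treats twins equally, and it is perfectly fair exactly when $w$ is $2\sqrt5$-Lipschitz. Finitely many evaluations cannot exclude a narrow spike in $w$, so they cannot establish that $h_\theta$ is fair.

The function in part (ii) below is the integrand of the dual problem in [1, Theorem 1], with transport exponent and multiplier equal to one. In semi-latent coordinates it is McShane's envelope [13].

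**Proposition 1 (Fair Envelope).**

(i) A function $F$ is $K$-fair if and only if $F=G\circ\pi$ for a $K$-Lipschitz function $G$ on $(\mathbb R^m,\|\cdot\|)$.

(ii) If $h:\mathcal V\to\mathbb R$ is bounded above, its smallest $1$-fair majorant is

$$v\mapsto\sup_{a\in\mathcal A}\ \sup_{\Delta\in\mathbb R^m}\big\{h(\iota_a(\pi(v)+\Delta))-\|\Delta\|\big\}.$$

Restricting the first supremum to $a_0$ keeps the result fair, and it changes nothing when $h$ is already fair. We therefore work with $\psi=h\circ\iota$. For small $m$, the second supremum can be taken over a net. For large $m$, we replace it by a statistic of random shifts.

**Definition 2 (Soft Envelope).** Let $\beta\in[1,m]$, $\kappa\ge1$ and $\tau=e^{-\beta}/2$. Let $\xi$ have density proportional to $e^{-W}$, with $W$ locally Lipschitz. We call $\xi$ a **$(\beta,\kappa)$-noise** if

$$\mathbb E\|\xi\|\le1,\qquad \Pr(\|\xi\|>1)\le\frac\tau2,\qquad \sup_{\|e\|\le1}\big(\mathbb E|\partial_eW(\xi)|^\beta\big)^{1/\beta}\le\frac{\kappa\beta}6.$$

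Let $\chi(x)$ be $\beta^{-1}\log(x/\tau)$ clipped to $[0,1]$, so that $\chi=0$ on $[0,\tau]$ and $\chi=1$ on $[\frac12,1]$. For an integer $1/\varepsilon\ge10$, put $T=\{0,\varepsilon,2\varepsilon,\dots,1\}$. The **soft envelope** of a Borel function $\psi:\mathbb R^m\to\mathbb R$ is

$$R_\psi(u)=\min\Big\{1,\ \min_{s\in T}\max_{t\in T}\Big[s+2t\,\chi\big(\Pr(\psi(u+t\xi)>s+t)\big)\Big]\Big\}. \tag{2}$$

**Proposition 2 (Properties of the Soft Envelope).** For every $\psi$, the function $R_\psi$ is $2\kappa$-Lipschitz. If $x\in[0,1]$ satisfies $\Pr(|\psi(u+t\xi)-x|>t)\le\tau$ for all $t\in T\setminus\{0\}$, then $|R_\psi(u)-x|\le2\varepsilon$.

In (2), the term at scale $t$ varies at rate $\kappa/t$ and carries weight $2t$. For this reason the Lipschitz constant does not depend on the accuracy.

## 4 Perfectly Metric-Fair Learning

The first theorem determines when perfect fairness has polynomial cost.

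**Theorem 1 (Cost of Perfect Fairness).** Fix any norm on $\mathbb R^m$ and $\varepsilon\in(0,1/10]$.

(i) There is a $(1,\varepsilon)$-learner of cost at most $n\varepsilon^{-Cm}$.

(ii) For $m\ge2$, every $(K,\varepsilon)$-learner has cost at least $\frac1{160}\exp\big(\frac{m-1}{3200K^2}\big)$.

Thus, for fixed $K$ and $\varepsilon$, cost polynomial in $n$ is achievable if and only if $m=O(\log n)$.

Part (ii) allows unlimited computation but treats the equations as black boxes. The next theorem gives the learner their code, so the metric is known in full, as it is in [4].

**Theorem 2 (Cryptographic Hardness).** Let the norm be Euclidean. Give the learner programs that evaluate the structural equations to any requested precision in polynomial time. Fix $\varepsilon\in(0,1/2)$.

(i) If one-way functions exist, then for no constant $K$ is there a $(K,\frac12-\varepsilon)$-learner that trains and predicts in polynomial time.

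(ii) Suppose that, for some $\gamma>0$, there is a pseudorandom generator with seed length $\lambda$ against which circuits of size $2^{\lambda^\gamma}$ have advantage at most $2^{-\lambda^\gamma}$. Then the same conclusion holds for $K=n^{c'/\log\log n}$, for some $c'>0$.

In high dimension, a growing $K$ is therefore unavoidable. Let $K^*(q)$ be the infimum of the $K\ge1$ for which a $(K,\varepsilon)$-learner of cost $q$ exists.

**Theorem 3 (Optimal Trade-off).** Let $\varepsilon\in(0,1/10]$ and $q\ge(n/\varepsilon)^C$. For every norm,

$$c\Big(1+\frac m{\log q}\Big)^{1/2}\le K^*(q)\le C\Big(1+\frac m{\log q}\Big).$$

For the $\ell_p$ norm with $1\le p<\infty$,

$$c\Big(1+\frac m{\log q}\Big)^{\max\{\frac12,\frac1p\}}\le K^*(q)\le C_p\Big(1+\frac m{\log q}\Big)^{\max\{\frac12,\frac1p\}}.$$

In particular, $\ell_2$ is an easiest norm and $\ell_1$ is a hardest one, up to constants.

**Remark 1.** Our learners are fair on all of $\mathcal V$ for every training sample. Only their accuracy can fail. For $\ell_p$ norms they solve one convex program and otherwise take time polynomial in $n$ and the cost, counting real arithmetic and one-dimensional sampling as unit operations. The lower bounds hold even if fairness is required only on the support of $\mathbb P$.

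**Remark 2.** Theorem 1(i) needs the inverse map $\iota$ as well as low dimension. A metric $|\pi(v)-\pi(v')|$ with an efficiently computable real-valued $\pi$, but with no such inverse, can be hard for every $K$. The short argument follows Lemma 4.

### 4.1 Related Works

**Metric-Fair Learning.** Dwork et al. [3] optimize over an explicitly listed population. Later work obtains guarantees for most pairs [4], for averages over efficiently recognizable sets of pairs [5], or in a distributionally robust sense [1, 6]. For linear equations, fairness of a linear predictor is an explicit convex constraint, closely related to the regularizer in [1, Theorem 2]. Our results concern all pairs and nonlinear equations. We take the metric, the semi-latent map and the form of the envelope from [1], but our proofs do not invoke its theorems.

**Local Lipschitz Filters.** Repairing a black-box function locally was studied in [9, 10, 11, 12], on discrete domains and with Lipschitz constant equal or close to one. These works include exponential lower bounds for the hypercube. Our lower bound borrows from Lange et al. [11] the device of planting pairs of anchor points. What we add is a way to hide such pairs in every norm, and matching bounds when the Lipschitz constant may grow.

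**Randomized Smoothing.** Yeom and Fredrikson [7] obtain individual fairness by adding noise. Peychev et al. [8] certify individual inputs by smoothing in a generative latent space. Gaussian smoothing at a single scale guarantees $K=O(\sqrt m/\varepsilon)$ in our Euclidean setting. Theorem 3 removes the factor $1/\varepsilon$, gains a factor $\sqrt{\log q}$, and shows that no other learner does better. The barriers in [14, 15] concern smoothing itself. The exponent $\max\{1/2,1/p\}$ also governs random partitions of $\ell_p^m$ [16], and the scale $\sqrt{m/\log m}$ appears in the overlapping-balls argument of [17].

**Cryptographic Barriers.** Using two indistinguishable metrics is the strategy of [4]. In [18, 19], a robust classifier exists but is hard to learn. In our instances the accurate predictor is a fixed, known coordinate. Error-correcting codes were combined with cryptography for robust learning in [20], and filtering a list decoder by a cryptographic test is due to Micali et al. [21]. We combine such a filter with trapdoor commitments [27], and we amplify the resulting gap by composition.

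## 5 Discussion and Limitations

For causally fair metrics, the cost of perfectly fair learning is governed by the number of non-sensitive exogenous variables. Sensitive attributes create pairs at distance zero, but they add only polynomial cost.

The results have several limitations. The causal model is assumed known. The benchmark predictor must be fair on the whole counterfactual space $\mathcal V$, including points outside the ball that contains the data. The hard instances use one complicated equation, so simpler families of equations may be tractable for large $m$. The matching bounds count examples and evaluations. When the equations are given as programs and $m=n$, a gap remains for the Euclidean norm between $n^{c'/\log\log n}$ and $\sqrt{n/\log n}$. Finally, we do not determine the exact order of $K^*$ for every norm.

## A Supplementary Theoretical Details

**Cited Results.** We use the following four facts.

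1. *Sampling* [22]. For halfspaces in $\mathbb R^{n+1}$, a sample of size $C(n\log(2/\alpha)+\log(1/\delta))/\alpha$ meets every halfspace of probability greater than $\alpha$, except with probability $\delta$.
2. *Riesz rearrangement* [23, Theorem 3.7]. For sets of finite volume, $\iint 1_A(w)1_B(w'-w)1_A(w')\,dw\,dw'$ does not decrease when $A$ and $B$ are replaced by centred Euclidean balls of the same volumes.
3. *List decoding* [24]. Given $t$ distinct points of $\mathbb F^2$, all polynomials of degree at most $\ell$ through more than $\sqrt{\ell t}$ of them can be listed in time polynomial in $t$ and $|\mathbb F|$. The points may share first coordinates.
4. *Commitments* [25, 26]. One-way functions give a pseudorandom generator $\mathsf G:\{0,1\}^\lambda\to\{0,1\}^{3\lambda}$. Such a generator gives a computationally hiding bit commitment with a public random string. It is perfectly binding except with probability $2^{-\lambda}$ over that string. Security is against polynomial-size circuits.

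**Lemma 1 (Training with Counterfactual Probes).** Suppose fixed randomized rules assign to each $v$ probes $v^{(1)},\dots,v^{(Q)}\in\mathcal V$. From

$$N=C\big((n+\log Q)\log(2/\alpha)/\alpha+\varepsilon^{-2}\big)$$

examples and their probes, one can find $h=h_{\hat\theta}$ such that, with probability at least $0.9$, $\mathrm{err}(h)\le\mathrm{opt}+2\varepsilon$ and

$$\Pr\big(|h(v)-h(v^{(j)})|>d(v,v^{(j)})\big)\le\alpha\qquad\text{for every }j.$$

**Proof.** We have $\mathrm{err}(h_\theta)=\frac12-\frac12\langle\theta,\mu\rangle$ with $\mu=\mathbb E[(2y-1)v]$. Let $\hat\mu$ be the empirical mean. Choose $\hat\theta$ to maximize $\langle\theta,\hat\mu\rangle$ to within $\varepsilon$, subject to the convex constraints

$$\|\theta\|_2\le1,\qquad |\langle\theta,v_i-v_i^{(j)}\rangle|\le2d(v_i,v_i^{(j)})\quad\text{for all }i,j.$$

Every perfectly fair $\theta$ is feasible. Since $\mathbb E\|\hat\mu-\mu\|_2^2\le1/N$, we have $\|\hat\mu-\mu\|_2\le\varepsilon$ with probability at least $0.95$. This gives the error bound.

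For each $j$, the violation event is a union of two halfspaces in the variable $(v-v^{(j)},d(v,v^{(j)}))\in\mathbb R^{n+1}$. For $\hat\theta$, neither halfspace meets the sample. Apply Fact 1 with $\alpha/2$ and $\delta=1/(20Q)$, and take a union bound over $j$. ∎

**Lemma 2 (Existence of Noise).** Let $\beta\in[1,m]$. Every norm has a $(\beta,42m/\beta)$-noise. The $\ell_p$ norm has a $(\beta,C_p(m/\beta)^{\max\{1/2,1/p\}})$-noise.

**Proof.** Take $W(x)=7m\|x\|$ in the first case and $W(x)=7m\|x\|_p^p$ in the second. Then $W(\xi)$ is a Gamma variable with shape $m$ or $m/p$, respectively. Hence $\mathbb E\|\xi\|\le1$, and Markov's inequality for $e^{W/2}$ gives

$$\Pr(\|\xi\|>1)\le2^me^{-7m/2}\le e^{-m}/4\le\tau/2.$$

In the first case $|\partial_eW|\le7m$, which is the remaining condition.

In the second case $\xi=(7m)^{-1/p}Z$, where the $Z_i$ are independent with density proportional to $e^{-|z|^p}$. Therefore

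$$\partial_eW(\xi)=p(7m)^{1/p}S,\qquad S=\sum_ie_iY_i,\qquad Y_i=\mathrm{sign}(Z_i)|Z_i|^{p-1}.$$

Young's inequality gives $|t||z|^{p-1}\le|z|^p/2+C_p|t|^p$. So the moment generating function of $Y_i$ is finite, and $\log\mathbb Ee^{tY_i}\le C_p|t|^p$ for $|t|\ge1$. By symmetry, $\log\mathbb Ee^{tY_i}\le C_pt^2$ for $|t|\le1$. Thus it is at most $C_p|t|^p$ for all $t$ if $p\le2$, and at most $C_p(t^2+|t|^p)$ if $p\ge2$.

Put $t_0=\beta^{1/p}$ if $p\le2$, and $t_0=\beta^{1/2}m^{1/p-1/2}$ if $p\ge2$. For $\|e\|_p\le1$ we have $t_0^p\|e\|_p^p\le\beta$ in both cases, because $\beta\le m$. For $p\ge2$ we also have $t_0^2\|e\|_2^2\le\beta$. Hence $\mathbb Ee^{t_0|S|}\le2e^{C_p\beta}$.

Finally, $(x/\beta)^\beta\le e^x$ for $x\ge0$, so $(\mathbb E|S|^\beta)^{1/\beta}\le C_p\beta/t_0$. We may therefore take $\kappa=C_pm^{1/p}/t_0$, which is the stated value. ∎

For the lower bounds, put $k=m-1$ and give $\mathbb R^k$ the quotient norm $\|z\|_\circ=\min_s\|(z,s)\|$. The quotient of $\ell_p^m$ is $\ell_p^k$. The next lemma makes an arbitrary function appear as a linear predictor.

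**Lemma 3 (Embedding into a Causal Model).** Let $\varphi:\mathbb R^k\to[0,1]$ be Borel and let $\eta\in(0,\frac12)$. Let $\mathbb D$ be a distribution of pairs $(z,y)$ with $\|z\|_2\le R_0$. There is an instance $I(\varphi,\mathbb D)$, whose scale $\Lambda$ depends only on the norm, $R_0$ and $\eta$, with these properties:

(a) Converting a draw from $\mathbb D$ into an example, or evaluating an equation, takes at most one evaluation of $\varphi$.

(b) If $\varphi$ is $1$-Lipschitz for $\|\cdot\|_\circ$ and $\varphi(z)=y$ almost surely, then $\mathrm{opt}\le\eta$.

(c) If the labels are balanced and the two classes can be coupled so that $\|z^0-z^1\|_\circ\le r$, then every $F$ that is $K$-fair on the support has $\mathrm{err}(F)\ge\frac12-Kr$.

**Proof.** Let $e_m$ be the last coordinate vector. Choose a linear functional $g$ of norm one with $g(e_m)=\|e_m\|$. Let $\hat z$ be the unique vector in $\ker g$ whose first $k$ coordinates are $z$. The map $z\mapsto\hat z$ is linear. If $u$ is a lift of $z$ of least norm, then $\hat z=u-g(u)e_m/\|e_m\|$, so $\|\hat z\|\le2\|z\|_\circ$.

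Fix any sensitive attributes at zero, and use the equations

$$\mathbf V_i:=\mathbf U_i\quad(i\le k),\qquad \mathbf V_m:=(1-\eta)\big(2\varphi(\Lambda\mathbf V_{1:k})-1\big)+\mathbf U_m.$$

Convert $(z,y)$ into $(v(z),y)$, where $v(z)=\iota(\hat z/\Lambda)$. This gives (a). Choose $\Lambda$ so large that $\|\hat z\|_2\le\eta\Lambda$ whenever $\|z\|_2\le R_0$, and $|u_m|\le\eta\Lambda\|u\|$ for all $u$. Then $\|v(z)\|_2\le1$.

For (b), the predictor $(1+v_m)/2$ equals

$$\eta/2+(1-\eta)\varphi(\Lambda u_{1:k})+u_m/2,\qquad u=\pi(v).$$

This is $\Lambda$-Lipschitz in $u$, so it is perfectly fair. On the data it is within $\eta$ of $y$.

For (c), we have $d(v(z^0),v(z^1))\le2r$. Hence

$$\mathrm{err}(F)=\tfrac12\,\mathbb E\big[F(v(z^0))+1-F(v(z^1))\big]\ge\tfrac12-Kr. \qquad ∎$$

The following is the trapdoor commitment of Feige and Shamir [27], built on Blum's protocol [28]. We include the proof to fix the properties we need.

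**Lemma 4 (Commitments with Two Modes).** If one-way functions exist, there are efficient generators of *binding* and *equivocal* public keys, an efficient deterministic test $\mathsf{Ver}(c,b,w)$, and two efficient samplers. The sampler $\mathsf{Sim}(b)$ returns an accepted pair $(c,w)$ for the bit $b$. Given the trapdoor of an equivocal key, $\mathsf{Eq}$ returns $(c,w_0,w_1)$ with both openings accepted. Moreover:

(a) For a binding key, except with probability $2^{1-\lambda}$, no $c$ has accepted openings for both bits.

(b) A binding key with the oracle $\mathsf{Sim}$ is computationally indistinguishable from an equivocal key with the oracle that, on input $b$, runs $\mathsf{Eq}$ afresh and returns $(c,w_b)$.

**Proof.** A key consists of the public string of Fact 4 and a string $x\in\{0,1\}^{3\lambda}$. In a binding key, $x$ is uniform. In an equivocal key, $x$ is the image under $\mathsf G$ of a random trapdoor. By NP-completeness, $x$ determines a graph $\Gamma$ that is Hamiltonian exactly when $x$ is in the range of $\mathsf G$, and a preimage of $x$ yields a Hamiltonian cycle.

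The string $c$ is an entrywise commitment to an adjacency matrix. An opening for $0$ reveals all entries and an isomorphism with $\Gamma$. An opening for $1$ reveals entries equal to one along a Hamiltonian cycle. If the bit commitments are binding and both openings exist, then $\Gamma$ is Hamiltonian. A uniform $x$ is in the range of $\mathsf G$ with probability at most $2^{-2\lambda}$, which proves (a).

Both $\mathsf{Eq}$ and $\mathsf{Sim}(0)$ commit to a randomly permuted copy of $\Gamma$, and $\mathsf{Eq}$ uses the known cycle for $w_1$. The sampler $\mathsf{Sim}(1)$ commits to the complete graph and opens a uniform Hamiltonian cycle. Under an equivocal key, the two oracles differ only in the contents of unopened commitments, so a hybrid argument shows that they are indistinguishable. Since $\mathsf{Sim}$ needs no trapdoor, pseudorandomness then lets us replace $x$ by a uniform string. This proves (b). ∎

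To justify Remark 2, take the accepted triples $(c,b,w)$ as the domain. Embed them in the unit ball with first coordinate $(1-\eta)(2b-1)$. Let $b$ be a uniform label, and let $\pi$ return $c$ as an integer. Under a binding key, the first coordinate gives a fair predictor with error $\eta/2$. Under an equivocal key, the two classes can be coupled at distance zero, so every $K$-fair predictor has error $\frac12$. Testing the output of an efficient learner would therefore contradict (b).

## B Proof Section

### B.1 Proof of Proposition 1

If $F$ is $K$-fair, then $F(v)=F(\iota(\pi(v)))$, because these two points are at distance zero. Also, $G=F\circ\iota$ is $K$-Lipschitz. The converse follows from the definition of $d$.

Every $v'\in\mathcal V$ has the form $\iota_a(\pi(v)+\Delta)$. So the function in (ii) equals $\sup_{v'}\{h(v')-d(v,v')\}$. It is a supremum of $1$-fair functions, and it is at least $h$. Any $1$-fair $F\ge h$ satisfies $F(v)\ge h(v')-d(v,v')$ for all $v'$, which proves minimality. ∎

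### B.2 Proof of Proposition 2

The density of $\xi$ has integrable weak derivatives. Hence, for every bounded Borel function $g$,

$$\partial_e\,\mathbb E g(u+\xi)=\mathbb E\big[g(u+\xi)\,\partial_eW(\xi)\big]. \tag{3}$$

Let $A$ be a Borel set, $P(u)=\Pr(u+\xi\in A)$ and $\|e\|\le1$. Wherever $P\ge\tau$, Hölder's inequality gives

$$|\partial_eP|\le\frac{\kappa\beta}6P^{1-1/\beta}\le\kappa\beta P,$$

since $\tau^{-1/\beta}\le2\exp(1)<6$. Thus $\chi(P(u))$ is $\kappa$-Lipschitz. By rescaling, $\chi(\Pr(u+t\xi\in A))$ is $\kappa/t$-Lipschitz for $t>0$. Every bracket in (2) is therefore $2\kappa$-Lipschitz, and so is $R_\psi$.

For the upper estimate, let $s$ be the least element of $T$ with $s\ge x$. For $t>0$, all probabilities in (2) are then at most $\tau$. Hence $R_\psi(u)\le s\le x+\varepsilon$.

For the lower estimate, it suffices to consider $s<x-2\varepsilon$. Let $t$ be the largest element of $T$ with $s+2t<x$. Then $t>0$ and $s+2t\ge x-2\varepsilon$. With probability at least $1-\tau\ge\frac12$ we have $\psi(u+t\xi)\ge x-t>s+t$. So this bracket equals $s+2t$, which is at least $x-2\varepsilon$. ∎

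### B.3 Hidden Shifts

In this subsection, the norm on $\mathbb R^k$ is $\|\cdot\|_\circ$. An **$(r,\rho)$-hidden shift** is a jointly measurable random pair $(e,H)$, with $\|e\|_\circ\le r$ and $H\subseteq\mathbb R^k$, such that

$$\Pr(w\notin H)\le\rho\quad\text{and}\quad\Pr(w+e\in H)\le\rho\qquad\text{for every fixed }w\text{ with }\|w\|_\circ\le1.$$

The points $0$ and $e$ are close, but a probe made from either one rarely crosses the boundary of $H$.

**Lemma 5 (Existence of Hidden Shifts).**

(i) Every norm on $\mathbb R^k$ has an $(r,4\exp(-kr^2/32))$-hidden shift for each $r\in(0,1]$.

(ii) The space $\ell_p^k$ has a $(2(16j/k)^{1/p},2^{-j})$-hidden shift for each integer $1\le j\le k$.

**Proof.** (i) Let $B$ be the unit ball, let $e$ be uniform on $rB$, and put $\rho=4\exp(-kr^2/32)$. We first show that every Borel set $A\subseteq B$ satisfies

$$\int_A\Pr(w+e\in A)\,dw\le\frac\rho2\,\mathrm{vol}(A). \tag{4}$$

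After a dilation, $B$ has the volume of the Euclidean unit ball. By Fact 2, we may assume that $A$ is a centred Euclidean ball of radius $a\le1$, and that $e$ is uniform on the Euclidean ball of radius $r$. The set $A\cap(A-e)$ lies in a ball of squared radius $(a^2-\|e\|_2^2/4)_+$. Its volume is therefore at most $\exp(-k\|e\|_2^2/8)\,\mathrm{vol}(A)$. Since $\Pr(\|e\|_2<r/2)=2^{-k}\le\exp(-kr^2/32)$, inequality (4) follows.

Return to the original norm. Define

$$A_0=B,\qquad A_{j+1}=\{w\in A_j:\Pr(w+e\in A_j)>\rho\}.$$

By (4) and Markov's inequality, the volume at least halves at each step. Once $\mathrm{vol}(A_j)\le\rho\,\mathrm{vol}(rB)$, the set $A_{j+1}$ is empty. So $\omega(w)=\#\{j:w\in A_j\}$ is finite everywhere.

If $w\in A_j\setminus A_{j+1}$, then $\{\omega\ge\omega(w)\}=A_j$. As $e$ is symmetric, every $w\in B$ satisfies

$$\Pr\big(\omega(w+e)\ge\omega(w)\big)=\Pr\big(\omega(w-e)\ge\omega(w)\big)\le\rho.$$

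The set $H=\{w:\omega(w)>\omega(w-e)\}$ therefore has both required properties.

(ii) Let $S$ be a uniform set of $j$ coordinates, $a=2(16/k)^{1/p}$ and $e=a1_S$. Let $H$ consist of the $w$ for which fewer than $j/2$ indices $i\in S$ have $w_i\ge a/2$.

If $\|w\|_p\le1$, the set $L=\{i:|w_i|\ge a/2\}$ has at most $k/16$ elements. Each of the events $w\notin H$ and $w+e\in H$ forces $|S\cap L|\ge j/2$. Sample $S$ in order and take a union bound over subsets of positions. This bounds the probability by $2^j16^{-j/2}=2^{-j}$. ∎

**Lemma 6 (From Hidden Shifts to Lower Bounds).** If an $(r,\frac1{40q})$-hidden shift exists, every $(K,\frac1{10})$-learner of cost $q$ has $Kr>\frac1{10}$.

**Proof.** Suppose $Kr\le\frac1{10}$, so that $r\le\frac1{10}$. Put $\rho=\frac1{40q}$ and $b(w)=(\frac12-\|w\|_\circ)_+$. Define

$$G(w)=\begin{cases}b(w),&w\in H,\\-b(w-e),&w\notin H.\end{cases}$$

For each fixed $w$,

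$$\Pr\big(G(w)\ne b(w)\big)\le\rho,\qquad\Pr\big(G(e+w)\ne-b(w)\big)\le\rho. \tag{5}$$

If $\|w\|_\circ>1$, all the function values in (5) are zero.

*Construction.* Let $M=100(q+1)^2$. For each $i\le M$, independently draw a uniform point $z_i\in[-R,R]^k$, a uniform bit $y_i$, and a hidden shift $(e_i,H_i)$ with associated function $G_i$. Put $x_i=z_i-(1-y_i)e_i$. Define, with clipping to $[0,1]$,

$$\varphi_0=\tfrac12+\sum_i(2y_i-1)\,b(\cdot-z_i),\qquad\varphi_1=\tfrac12+\sum_iG_i(\cdot-x_i).$$

Let $\mathbb D_0$ be uniform on the $M$ pairs $(z_i,y_i)$. Let $\mathbb D_1$ be uniform on the $2M$ pairs $(x_i,1)$ and $(x_i+e_i,0)$.

Apply Lemma 3 with $\eta=0.01$ and a common deterministic $R_0$. Let $L(\varphi,\mathbb D)$ be the probability, over all the randomness, that the learner trained on $I(\varphi,\mathbb D)$ misclassifies a fresh example. We let $R\to\infty$. The $z_i$ are then at pairwise distance greater than $2$ with probability $1-o(1)$.

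*The two errors.* When the $z_i$ are so separated, $\varphi_0$ is $1$-Lipschitz and $\varphi_0(z_i)=y_i$. Lemma 3(b) and (c) give

$$L(\varphi_0,\mathbb D_0)\le0.1+0.1+0.01+o(1),\qquad L(\varphi_1,\mathbb D_1)\ge0.9\cdot0.4=0.36.$$

*Changing the function.* The experiment with $(\varphi_0,\mathbb D_0)$ evaluates $\varphi_0$ at no more than $3q+1$ points, including those needed to form the examples. These points are independent of all the $(e_i,H_i)$. When the $z_i$ are separated, each point is within distance $1$ of at most one $z_i$. By (5), $\varphi_0$ and $\varphi_1$ differ there with probability at most $\rho$. If they agree at all these points, the two executions with the same coins coincide. Hence

$$|L(\varphi_0,\mathbb D_0)-L(\varphi_1,\mathbb D_0)|\le(3q+1)\rho+o(1)\le0.1+o(1).$$

*Changing the distribution.* The shifts are bounded. So the law of $(x_i,y_i,e_i,H_i)_{i\le M}$ is within $o(1)$, in total variation, of the law under which the $x_i$ are uniform on the cube and independent of everything else. Under that law, the $y_i$ are uniform bits independent of $(\varphi_1,\mathbb D_1)$. Conditional on their indices $i$ being distinct, $q+1$ draws from $\mathbb D_0$ and from $\mathbb D_1$ then have the same joint law with $\varphi_1$. An index repeats with probability at most $(q+1)^2/(2M)$. Hence

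$$|L(\varphi_1,\mathbb D_0)-L(\varphi_1,\mathbb D_1)|\le0.005+o(1).$$

Together, these estimates give $0.36\le0.315+o(1)$, a contradiction. ∎

### B.4 Proof of Theorem 1

(i) Fix a set $\mathcal N\subset\mathbb R^m$ such that every point is within $\varepsilon$ of $\mathcal N$, and every unit ball contains at most $Q=\lceil(11/\varepsilon)^m\rceil$ points of $\mathcal N$. A maximal $\varepsilon$-separated set works, by comparison of volumes. For $\ell_p$, the grid $\varepsilon m^{-1/p}\mathbb Z^m$ also works, because the unit ball has volume at most $(2\exp(1)m^{-1/p})^m$. Its points in a given ball can be enumerated coordinate by coordinate.

The probes of $v$ are the points $\iota(z)$ for $z\in\mathcal N$ with $\|z-\pi(v)\|\le1$, padded with copies of $v$. Apply Lemma 1 with $\alpha=\varepsilon/Q$ to obtain $h$. Return

$$F(v)=\max\Big\{0,\ \sup_{z\in\mathcal N}\big[\min\{1,h(\iota(z))\}-\|z-\pi(v)\|\big]\Big\}.$$

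This function takes values in $[0,1]$, and it is perfectly fair by Proposition 1(i). Only net points within distance $1$ of $\pi(v)$ can contribute, so a prediction takes at most $m(Q+1)$ evaluations.

Suppose training succeeds. Outside a set of $v$ of probability $\varepsilon$, we have $|h(\iota(z))-h(v)|\le\|z-\pi(v)\|$ for every probe. For such $v$, every bracket is at most $h(v)$. The bracket of the nearest net point is at least $h(v)-2\varepsilon$. Thus

$$\mathrm{err}(F)\le\mathrm{err}(h)+3\varepsilon\le\mathrm{opt}+5\varepsilon.$$

Training takes at most $Nm(Q+1)$ evaluations. Replacing $\varepsilon$ by $\varepsilon/5$ gives cost at most $n\varepsilon^{-Cm}$.

(ii) Let $r^2=32\log(160q)/k$. If $r\le1$, Lemmas 5(i) and 6 give $Kr>\frac1{10}$. If $r>1$, the same inequality holds because $K\ge1$. Therefore

$$K^2>\frac{m-1}{3200\log(160q)}, \tag{6}$$

which rearranges to the claim. ∎

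### B.5 Proof of Theorem 2

We construct a function that is Lipschitz under a binding key, while an equivocal key brings the two classes slightly too close. Composition then amplifies the gap. All distances in this proof are Euclidean.

**The code.** Use Lemma 4, and pad $c$ and $(b,w)$ to $\ell=\mathrm{poly}(\lambda)$ bits. Let $s$ be a power of $4$ with $2000\ell<s\le8000\ell$. Regard an $\ell$-bit string $x$ as a polynomial of degree less than $\ell$ over $\mathbb F_s$. Let $E(x)\in\{0,1\}^{s^2}$ be the indicator of its graph. For $x\ne x'$,

$$2(s-\ell)\le\|E(x)-E(x')\|_2^2\le2s. \tag{7}$$

Put $M=3s^2$ and $\varrho=0.8\sqrt s$. Let $\mathcal C_b\subset\{0,1\}^M$ be the set of codewords $(E(c),E(c),E(b,w))$ for which $\mathsf{Ver}(c,b,w)$ accepts. Define

$$g_b(z)=\big(\varrho-\mathrm{dist}(z,\mathcal C_b)\big)_+,\qquad\Phi(z)=\frac12+\frac{g_1(z)-g_0(z)}{2\varrho}\in[0,1].$$

By (7), distinct codewords are more than $\varrho$ apart. So for every key, $\Phi=b$ on $\mathcal C_b$.

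**Efficient evaluation.** It suffices to list the codewords within distance $\varrho$ of $z$. Suppose that a block $z'$ of $z$ is within $\varrho$ of $E(x)$. Let $L$ be the set of coordinates where $z'\ge0.1$.

Each element of $L$ outside the graph of $x$ contributes at least $0.01$ to the squared distance, so $|L|\le65s$. Each point of the graph outside $L$ contributes at least $0.81$, so fewer than $0.8s$ such points exist. The graph therefore meets $L$ in more than $s/5>\sqrt{65s\ell}$ points.

Fact 3 lists all such $x$. We do this for the first and last blocks, and apply $\mathsf{Ver}$ to each pair of candidates. This evaluates $\Phi$ to any requested precision in polynomial time, using only the public key. For every key, $\Phi$ is $1/\varrho$-Lipschitz, so rounding errors remain controlled under composition.

**Binding keys.** Under Lemma 4(a), codewords of opposite bits have different strings $c$. By (7),

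$$\mathrm{dist}(\mathcal C_0,\mathcal C_1)^2\ge4(s-\ell)\ge(2\varrho)^2.$$

So $g_0$ and $g_1$ are never both positive. If $g_1(z)>0$ and $g_0(z')>0$, the triangle inequality gives $g_1(z)+g_0(z')\le\|z-z'\|_2$. Hence $g_1-g_0$ is $1$-Lipschitz, and $\Phi$ is $1/(2\varrho)$-Lipschitz.

**Composition.** Let $\mathsf{Enc}_0(y)=y$. Form $\mathsf{Enc}_{j+1}(y)$ by replacing each bit $b$ of $\mathsf{Enc}_j(y)$ with a codeword in $\mathcal C_b$, obtained by a fresh call to the oracle of Lemma 4(b). Let $\Phi_0$ be the identity. Let $\Phi_{j+1}$ apply $\Phi$ to each of $M^j$ disjoint blocks and then apply $\Phi_j$. Then $\Phi_D(\mathsf{Enc}_D(y))=y$.

For a depth $D\ge1$, put $\varphi(z)=\Phi_D((2\varrho)^Dz)$. Let $\mathbb D$ be the law of $((2\varrho)^{-D}\mathsf{Enc}_D(y),y)$ for a uniform bit $y$. Applying a function to disjoint blocks preserves its Euclidean Lipschitz constant. So under Lemma 4(a), $\varphi$ is $1$-Lipschitz.

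Under an equivocal key, couple $\mathsf{Enc}_D(0)$ and $\mathsf{Enc}_D(1)$ level by level. At each position, run $\mathsf{Eq}$ once and give each string the opening that it needs. Both marginal laws are correct. Equal bits receive equal codewords. Unequal bits receive codewords that differ only in the last block, hence in at most $2s$ coordinates. The final strings thus differ in at most $(2s)^D$ coordinates. After scaling, their distance is at most

$$\Big(\frac{\sqrt{2s}}{1.6\sqrt s}\Big)^D\le0.9^D.$$

**The distinguisher.** Choose $D$ with $K\cdot0.9^D\le\varepsilon/4$. Form $I(\varphi,\mathbb D)$ with a fixed rational $\eta\le\varepsilon/4$. Here $m=M^D+1$ and $\hat z=(z,0)$, and an integer $\Lambda=O(\sqrt m/\eta)$ suffices. The examples are rational. The public key gives the programs, and the oracle gives the examples.

Run a supposed $(K,\frac12-\varepsilon)$-learner on this instance. Under a binding key, Lemma 3(b) shows that its error is at most $\frac12-\frac34\varepsilon$ with probability at least $0.9-2^{1-\lambda}$. Under an equivocal key, Lemma 3(c) shows that its error is at least $\frac12-\frac14\varepsilon$ with probability at least $0.9$. Estimating the error on $O(\varepsilon^{-2})$ fresh examples distinguishes the two modes with constant advantage.

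For constant $K$, the depth $D$ is constant. With $n=m$, the distinguisher runs in time $\mathrm{poly}(\lambda)$. This contradicts Lemma 4(b) and proves (i).

For (ii), given $n$, take $\lambda=\lceil(\log n)^{2/\gamma}\rceil$ and $D=\lfloor\log(n-1)/\log M\rfloor$. Then $m\le n$ and $D=\Omega(\log n/\log\log n)$. So $K=n^{c'/\log\log n}$ is admissible for small $c'>0$ and large $n$. The distinguisher's running time and the number of hybrids in Lemma 4 are both $\mathrm{poly}(n)=2^{o(\lambda^\gamma)}$. This contradicts the assumed security of the generator. ∎

### B.6 Proof of Theorem 3

**Lower bounds.** The case $m=1$ follows from $K\ge1$. For $m\ge2$, inequality (6) and $K\ge1$ give the bound for every norm. For $\ell_p$, apply Lemmas 5(ii) and 6 with $j=\lceil\log_2(40q)\rceil$. They give

$$K>\frac1{20}\Big(\frac{m-1}{16j}\Big)^{1/p},$$

which also holds trivially when $j>m-1$. The larger of the two bounds is the stated one.

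**Training.** We may assume that $1/\varepsilon$ is an integer. Fix $\beta\in[1,m]$ and a noise from Lemma 2, with $\kappa$ the smallest value that the lemma provides. In particular, $\kappa\le42m$.

Apply Lemma 1 with $\alpha=\tau\varepsilon^2/2$ and the probes $\iota(\pi(v)+t\xi)$, for $t\in T\setminus\{0\}$. Such a probe is at distance $t\|\xi\|$ from $v$. Let $h$ be the resulting predictor, and put $\psi=h\circ\iota$.

Suppose training succeeds. Apply Markov's inequality and a union bound over $t$. Outside a set of $v$ of probability $\varepsilon$, each probe violates its constraint with conditional probability at most $\tau/2$. Since $\Pr(\|\xi\|>1)\le\tau/2$, Proposition 2 applies to these $v$ with $x=h(v)$. It gives

$$|R_\psi(\pi(v))-h(v)|\le2\varepsilon. \tag{8}$$

**Sampling.** Let $\widehat R(u)$ be (2) with each probability replaced by its frequency among

$$J=\big\lceil(4e^\beta\kappa\beta/\varepsilon^3)^2\big\rceil$$

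independent draws of $\xi$. The function $\chi$ is $2e^\beta$-Lipschitz. There are at most $2/\varepsilon^2$ pairs $(s,t)$ with $t>0$, and each frequency has expected absolute error at most $1/(2\sqrt J)$. So the bias $\delta(u)=\mathbb E\widehat R(u)-R_\psi(u)$ satisfies, for every $u$ and every $\psi$,

$$|\delta(u)|\le\frac{4e^\beta}{\varepsilon^2\sqrt J}\le\frac\varepsilon{\kappa\beta}.$$

**Exact fairness.** One more random shift makes the bias Lipschitz as well. Let $\sigma=\varepsilon/\kappa$. On input $v$, the classifier draws an independent copy $\xi_0$ of $\xi$ and accepts with probability $\widehat R(\pi(v)+\sigma\xi_0)$. Its overall acceptance probability is $F=G\circ\pi$, where

$$G(u)=\mathbb ER_\psi(u+\sigma\xi_0)+\mathbb E\,\delta(u+\sigma\xi_0).$$

The first term is $2\kappa$-Lipschitz. By (3), the second has Lipschitz constant at most

$$\frac\varepsilon{\kappa\beta}\cdot\frac{\kappa\beta}{6\sigma}=\frac\kappa6.$$

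So $F$ is $3\kappa$-fair, whatever the outcome of training.

**Accuracy and cost.** We have $|G-R_\psi|\le2\kappa\sigma+\varepsilon=3\varepsilon$. Together with (8) and its exceptional set, this gives

$$\mathrm{err}(F)\le\mathrm{err}(h)+6\varepsilon\le\mathrm{opt}+8\varepsilon.$$

Training takes at most $Nm(1+1/\varepsilon)$ evaluations, and a prediction takes at most $m(1+J/\varepsilon)$. After replacing $\varepsilon$ by $\varepsilon/8$, the cost is at most $e^{2\beta}(n/\varepsilon)^{C_0}$ for an absolute constant $C_0\ge1$.

If $q\ge(n/\varepsilon)^{2C_0}$, take $\beta=\min\{m,\frac14\log q\}$, which lies in $[1,m]$. The cost is then at most $q$, and $m/\beta\le4(1+m/\log q)$. The values of $\kappa$ in Lemma 2 now give both upper bounds. ∎
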